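# Fully Efficient On-line Parameter Estimation at Bounded Work per Observation in Regular, Geometrically Ergodic State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for on-line estimation in general state-space models trade statistical accuracy against computation. We show that, asymptotically, this trade-off can be avoided. We construct one algorithm that, per observation, performs a bounded number of unit-cost operations (arithmetic, rounding, table access) and calls a simulator of the model at most once. With all Monte Carlo error included, it is strongly consistent on a compact parameter box, attains the Cramér–Rao bound and gives asymptotically valid confidence regions. Its memory is unbounded but may grow arbitrarily slowly. We assume that the model is smooth, identifiable and geometrically ergodic, with nonsingular Fisher information, and that the simulator is continuous in the parameter and takes its random numbers as input. Neither filter forgetting nor a compact state space is needed. The total number of simulator calls is $o(n)$. This is optimal: under any prescribed budget $a_n=o(n)$, every estimator that knows the model only through its simulator fails to be $\sqrt n$-consistent on some model of the class.

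## 1. INTRODUCTION

A state-space model with parameter $\theta\in\Theta\subset\mathbb R^d$ consists of a hidden Markov chain $\{X_k\}$ in a Borel set $\mathsf X\subset\mathbb R^{d_x}$ and observations $\{Y_k\}$ in $\mathbb R^{d_y}$, with

$$X_k\mid(X_{k-1}=x)\sim f_\theta(\cdot|x),\qquad Y_k\mid(X_k=x)\sim g_\theta(\cdot|x).\tag{1}$$

We give the model to the algorithm as a *simulator*, that is, a map $F$ such that

$$(X_k,Y_k)=F_\theta(X_{k-1},U_k),\qquad U_k\ \text{i.i.d. uniform on }[0,1)^{d_u}.\tag{2}$$

Only (2) is used, so $Y_k$ may also depend on $X_{k-1}$.

**Example 1.** *Stochastic volatility (SV).* With $\theta=(\phi,\sigma,\beta)$ and independent standard normal noises,

$$X_k=\phi X_{k-1}+\sigma\epsilon_k,\qquad Y_k=\beta e^{X_k/2}\epsilon_k'.$$

The data are generated with an unknown value $\theta^*$. The ideal on-line estimator would spend a bounded amount of work on each observation and be asymptotically as accurate as off-line maximum likelihood. In linear Gaussian and finite-state models the filter is finite-dimensional, and recursive maximum likelihood has bounded cost [Ljung and Söderström, 1983, LeGland and Mével, 1997]. For general models, each available guarantee gives something up.

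Andrieu et al. [2012], following Rydén [1997], maximise a pseudo-likelihood made of blocks of length $L$. Under strong mixing they bound the loss of efficiency by $O(\log^2L/L)$. They point to the resulting trade-off with computation and leave the Monte Carlo variance aside. Particle recursive maximum likelihood [Poyiadjis et al., 2011] converges under strong mixing to a vicinity of the stationary points, which shrinks as the number of particles grows [Tadić and Doucet, 2021]. Block on-line EM reaches stationary points by increasing that number over time [Le Corff and Fort, 2013]. Chen et al. [2024] prove consistency of a self-organising filter, but their particle error bounds have time-dependent constants. The variational recursion of Chagneux et al. [2026] targets a lower bound on the likelihood. We know of no earlier on-line method for general models that is proved efficient at bounded cost.

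We construct such a method for smooth, identifiable, geometrically ergodic models with nonsingular information and a simulator continuous in $\theta$. It exploits a feature of blocks that filters lack: a function of a short block can be stored in a table, and reading a table costs the same whatever its size. Accuracy can therefore be bought with memory instead of time. The obstacle is that the mean of the table under the model must be known to within $o(n^{-1/2})$, whereas $O(n)$ steps of plain simulation give only $O(n^{-1/2})$. A second table, indexed by the simulator's own random numbers, removes this error. Choosing the two tables jointly lets the algorithm work without knowing any mixing or approximation rate.

Several ingredients are classical. We use optimally weighted moments [Hansen, 1982], simulated moments [Duffie and Singleton, 1993] and Le Cam's one-step correction. Approaching efficiency off-line through a rich family of moments goes back to Gallant and Tauchen [1996] and Carrasco et al. [2007]; with $N$ simulated points per observation, plain simulation multiplies the variance by $1+1/N$. Forneron [2019] reduces this inflation by quasi-Monte Carlo. Our control variates rest on the martingale approximation of Gordin [1969], and are close to those of Henderson and Glynn [2002] and Belomestny et al. [2022]. The lower bound uses the random-sign device of Bakhvalov [1959].

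Section 2 states the assumptions and results, Section 3 gives the algorithm, and Section 4 treats Example 1. The proofs are in the Appendix.

## 2. BLOCK METHODS AND EFFICIENCY

### 2.1 Score, tables and control variates

Let $q_\theta(x',y'|x)$ be the density of $F_\theta(x,U)$; for model (1) it is $f_\theta(x'|x)g_\theta(y'|x')$. It appears only in the analysis. Expectations $\mathbb E_\theta$ refer to the stationary process, and we drop the subscript when $\theta=\theta^*$. Put

$$s_k=\nabla\log q_{\theta^*}(X_k,Y_k|X_{k-1}),\qquad S_n=\mathbb E\Big[\sum_{k=1}^ns_k\,\Big|\,Y_{1:n}\Big].$$

By Fisher's identity, $S_n$ is the score of $Y_{1:n}$ when the law of $X_0$ is held fixed. An initial law that varies with $\theta$ and has finite Fisher information adds only a term bounded in $L^2$.

At *level* $\ell$, cut $\mathbb R$ at the multiples of $2^{-\ell}$ that lie in $[-\ell,\ell]$, and partition vectors coordinatewise into *cells*. Partition $[0,1)^{d_u}$ into dyadic cubes of side $2^{-\ell}$. Each level refines the previous one. Define two feature vectors.

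- $\xi_k$ is the indicator vector of the cell containing $Y_{k-\ell+1:k}$.
- $\zeta_k$ has one coordinate for each cell $a$ and cube $b$, namely
$$\mathbf 1\{(X_{k-1},Y_{k-\ell:k-1})\in a\}\,\big(\mathbf 1\{U_k\in b\}-2^{-\ell d_u}\big).$$

Together they have $K(\ell)=\exp O(\ell^2)$ coordinates. A *table* is a linear function of $\xi_k$ at some level, and a *control variate* is a linear function of $\zeta_k$. Control variates have mean zero under every $\theta$. They can be computed on simulated paths, where $X_k$ and $U_k$ are known.

For stationary sequences we write the long-run covariance as

$$\langle A,B\rangle_\theta=\sum_{k\in\mathbb Z}\mathrm{Cov}_\theta(A_0,B_k),\qquad \langle A\rangle_\theta=\langle A,A\rangle_\theta .$$

### 2.2 Theoretical properties

*Assumptions and results.* Let $Q_\theta$ be the transition kernel of $\{X_k\}$.

**(A1)** $\Theta$ is a compact box, $\theta^*$ is interior, and the data are stationary. The map $F$ is measurable, and for each $x$, $F_\theta(x,U)\to F_{\theta^*}(x,U)$ in probability as $\theta\to\theta^*$.

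**(A2)** There are $V:\mathsf X\to[1,\infty)$, $C<\infty$, $\rho\in(0,1)$ and invariant laws $\pi_\theta$ such that, for all $\theta$, $x$ and $k\ge0$,

$$\sup_{|h|\le V}|Q_\theta^kh(x)-\pi_\theta h|\le CV(x)\rho^k .$$

**(A3)** The densities $q_\theta(\cdot|x)$, taken with respect to a kernel that does not depend on $\theta$, are positive and $C^2$ in $\theta$. For some $p>2$ and all $\theta,x$,

$$\int\big(|\nabla\log q_\theta|^p+|\nabla^2\log q_\theta|\big)\,q_\theta(\cdot|x)\le CV(x).$$

**(A4)** No $\theta\ne\theta^*$ gives the same stationary law of $\{Y_k\}$ as $\theta^*$, and the matrix $\mathcal I$ of Proposition 1 is nonsingular.

None of these conditions concerns the forgetting of the filter. Two propositions explain why the method can work.

**Proposition 1.** *Assume (A1)–(A3). The Fisher information per observation $\mathcal I=\lim n^{-1}\mathbb E[S_nS_n^{\mathsf T}]$ exists, and $n^{-1/2}S_n\to_{\mathcal D}\mathcal N(0,\mathcal I)$. For every $\eta>0$ there is a table $\tau$ with*

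$$\limsup_n\ n^{-1}\,\mathbb E\Big|S_n-\sum_{k=1}^n(\tau_k-\mathbb E\tau)\Big|^2\le\eta .$$

**Proposition 2.** *Assume (A1)–(A3). For every table $\tau$ and every $\eta>0$ there is a control variate $\chi$ with $\limsup_{\theta\to\theta^*}\operatorname{tr}\langle\tau+\chi\rangle_\theta\le\eta$.*

Thus tables carry all the information, and the noise in simulating their means is removable.

An *operation* is an arithmetic operation or elementary function on reals, a comparison, an integer part, an array access or the drawing of a uniform number. A *call* is one evaluation of $F$. The algorithm of Section 3 is given $F$, the dimensions, $\Theta$, an arbitrary point $x_0\in\mathsf X$ and a schedule of levels. After $n$ observations it reports $\hat\theta_n$ and $\hat\Sigma_n$.

**Theorem 1.** *Assume (A1)–(A4).*

*(i) Each observation costs at most one call and at most $C_0$ operations, where $C_0$ depends only on the dimensions. The memory used up to time $n$ is $n^{o(1)}$ words, and the schedule can make it diverge arbitrarily slowly. Almost surely, the total number of calls is $o(n)$.*

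*(ii) $\hat\theta_n\to\theta^*$ almost surely, and*

$$\sqrt n\,(\hat\theta_n-\theta^*)=\mathcal I^{-1}\frac{S_n}{\sqrt n}+o_{\mathbb P}(1)\ \to_{\mathcal D}\ \mathcal N(0,\mathcal I^{-1}).\tag{3}$$

*(iii) $\hat\Sigma_n\to\mathcal I^{-1}$ almost surely.*

Probabilities here cover both the data and the simulations. The covariance in (3) is the Cramér–Rao bound. In the strongly mixing case it is the asymptotic covariance of maximum likelihood [Douc et al., 2004]. Whenever the maximum likelihood estimator has its usual expansion in $S_n$, it differs from $\hat\theta_n$ by $o_{\mathbb P}(n^{-1/2})$.

The rate hidden in "$o(n)$ calls" depends on the model. This is unavoidable, even off-line.

**Theorem 2.** *Let $a_n=o(n)$. Let $\check\theta_n$ be any estimators, possibly randomised, that use $Y_{1:n}$ and learn about the model only through at most $a_n$ adaptively chosen calls. Then there are a model with $\Theta=[-1,1]$, $d_x=d_y=1$, $d_u=2$, and a value $\theta^*$, satisfying (A1)–(A4), such that for every $R<\infty$*

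$$\liminf_n\ \mathbb P\big(\sqrt n\,|\check\theta_n-\theta^*|\le R\big)=0 .$$

## 3. ON-LINE ALGORITHM

### 3.1 Counting and background jobs

Time is divided into epochs $j=j_0,j_0+1,\dots$. Epoch $j$ has $2j+T_j$ observations, where $T_j=\lceil e^{\sqrt j}\rceil$, and uses level $\ell_j$. The schedule $\{\ell_j\}$ is any nondecreasing unbounded sequence with $\ell_j=o(j^{1/4})$. We write $T=T_j$ and $K=K(\ell_j)$, so that

$$K\to\infty,\qquad K=T^{o(1)},\qquad j=T^{o(1)}.$$

**Counting step.** At each observation, update the index of the cell containing the last $\ell_j$ observations. After the first $2j$ observations of the epoch, also add one to the counter of that cell. The counters give $\hat m_j$, the average of $\xi_k$ over the $T$ counted times.

Everything else is done by *job $j$* (for $j>j_0$), which is executed in the background during epoch $j+1$. A *run of length $t$ at $\theta$* iterates (2) from $x_0$ for $2j+t$ steps with fresh random numbers. It returns the averages of $\xi_k$ and $\zeta_k$ over the last $t$ steps. Lengths and numbers of runs are rounded up, and parameter values outside $\Theta$ are projected onto $\Theta$ before being simulated.

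**P-step (pilot).** Start from any $\vartheta\in\Theta$, with $r$ equal to the longest side of $\Theta$. While $r>T^{-0.4}$, do the following.

1. At each point of the projected grid $\vartheta+(r/j)\{-j,\dots,j\}^d$, make a run of length $T^{0.9}$ at level $\ell_{j-1}$.
2. Move $\vartheta$ to the point whose average of $\xi$ is closest to $\hat m_{j-1}$ in the norm $|\cdot|_1$.
3. Halve $r$.

Call the final point $\tilde\theta$. The remaining runs use level $\ell_j$.

**W-step (weights).** Make runs of length $T^{0.9}$ at $\tilde\theta$ and at $\tilde\theta+T^{-0.2}e_i$, $i\le d$. Let $\hat D$ be the matrix of difference quotients of their averages of $\xi$.

Make $T^{0.6}$ pairs of runs of length $b=\lceil T^{0.2}\rceil$ at $\tilde\theta$. If $Z,Z'$ are the averages of $(\xi,\zeta)$ in a pair, let $\hat\Gamma$ be the mean over pairs of $\frac b2(Z-Z')(Z-Z')^{\mathsf T}$. Set

$$\hat\Lambda=\begin{pmatrix}\hat\Gamma^{\xi\xi}&0\\0&0\end{pmatrix}+\hat\Gamma+K^{-2}\,\mathrm{Id},\qquad \hat B=\begin{pmatrix}\hat D\\0\end{pmatrix},$$

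$$\Sigma_j=(\hat B^{\mathsf T}\hat\Lambda^{-1}\hat B)^{-1},\qquad w=(\psi,c)=\Sigma_j\hat B^{\mathsf T}\hat\Lambda^{-1}.\tag{4}$$

By the Gauss–Markov theorem, $w$ minimises $w\hat\Lambda w^{\mathsf T}$ subject to $\psi\hat D=\mathrm{Id}$, and the minimum is $\Sigma_j$. The first term of $\hat\Lambda$ accounts for the noise in the data and the second for the noise in the simulation. If $\hat D$ has rank less than $d$, end the job with $\theta_j=\tilde\theta$ and $\Sigma_j=\mathrm{Id}$.

**C-step (correction).** Put $\hat v=\operatorname{tr}(w\hat\Gamma w^{\mathsf T})+K^{-1}$. Make one run at $\tilde\theta$ of length $T'=\lceil T\min(1/2,\hat v^{1/2})\rceil$, with averages $\bar\xi,\bar\zeta$. Set

$$\theta_j=\tilde\theta+\psi(\hat m_j-\bar\xi)-c\,\bar\zeta .\tag{5}$$

During epoch $J+2$ the algorithm reports

$$\hat\theta_n=\frac{\sum_{j_0<j\le J}T_j\theta_j}{\sum_{j_0<j\le J}T_j},\qquad \hat\Sigma_n=\Sigma_J .$$

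Until the first job is complete it reports arbitrary values.

### 3.2 Cost and on-line confidence regions

The cell of one observation is found by scaling, rounding and clipping. If there are $A$ such cells and the new one has number $a$, the block index is updated by $i\leftarrow(Ai+a)\bmod A^{\ell}$. So the counting step has bounded cost. So does each step of a run, because the average of $\zeta$ can be recovered at the end from the counts of the pairs (cell, cube).

The P-step makes $T^{o(1)}$ runs. The P-step and W-step together, including the linear algebra and the clearing of arrays for later use, take $T^{0.9+o(1)}$ calls and operations. The C-step takes at most $T/2+o(T)$ calls and $C_1T$ operations, with $C_1$ depending only on the dimensions.

At each observation, advance the job until it has made one call or $4C_1$ operations. It then ends within $3T/4+o(T)$ observations. This fits in epoch $j+1$ once $j_0$ is large enough, a choice that depends only on the dimensions, $\Theta$ and the schedule. The memory in epoch $j$ is $O(K(\ell_{j+1})^2)$ words. This proves Theorem 1(i), except for the $o(n)$ bound on calls, which is proved in the Appendix.

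By Theorem 1(ii)–(iii), the ellipsoid

$$\{\theta:\ n(\hat\theta_n-\theta)^{\mathsf T}\hat\Sigma_n^{-1}(\hat\theta_n-\theta)\le z\}$$

has asymptotic coverage $\mathbb P(\chi_d^2\le z)$. It costs nothing extra.

### 3.3 Discussion

The invariant law $\pi_\theta$ never has to be known, since each run has a burn-in. Stationarity of the data is also inessential. By (A2), a chain with any other initial law can be coupled to agree with the stationary one after a finite time. This changes only finitely many $\theta_j$, so consistency, the normal limit and (iii) persist.

The results are asymptotic. We prove no rate for the remainder in (3), and tables with $\exp O(\ell^2)$ entries are practical only at low levels. We do not claim that the algorithm beats particle methods at moderate sample sizes. What Theorem 1 establishes is that, under (A1)–(A4), bounded work per observation entails no asymptotic loss of efficiency.

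## 4. APPLICATION TO STOCHASTIC VOLATILITY

Take Example 1 with $\Theta$ any compact box in $(-1,1)\times(0,\infty)^2$, and generate the noises by the normal quantile function. Then $F$ is continuous in $\theta$, which gives (A1).

The autoregression satisfies drift and minorisation conditions uniformly on $\Theta$ with $V(x)=1+x^4$. This gives (A2), since the constants in Harris' theorem depend only on those conditions [Hairer and Mattingly, 2011]. The first two derivatives of $\log q_\theta$ are polynomials in $(x,\epsilon,\epsilon')$, of degrees at most one and two in $x$. Hence (A3) holds with $p=3$.

For (A4), put $Z_k=\log Y_k^2$, $v=\sigma^2/(1-\phi^2)$ and $\kappa_t=\mathbb E e^{it\log\epsilon'^2}$. Then

$$\mathbb E_\theta e^{itZ_1}=\kappa_t\,e^{it\log\beta^2-t^2v/2},\qquad \mathbb E_\theta e^{it(Z_1-Z_0)}=|\kappa_t|^2e^{-t^2v(1-\phi)}.$$

For a small fixed $t>0$, these moments determine $\theta\in\Theta$ and have an injective differential. If $\mathcal Iu=0$, then every bounded function of a block has zero derivative of its mean in direction $u$ (Lemma 1 and Section A.2). Hence $u=0$.

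Theorem 1 therefore applies to the SV model at every interior $\theta^*$.

## APPENDIX A. PROOFS

### A.1 Mixing and smoothness

Extend the stationary process $(U_k,X_k,Y_k)$ to $k\in\mathbb Z$, with natural filtration $\mathcal G_k$. Call $A_k$ *local of width $L$* if it is a fixed function of $X_{k-L}$ and $(U_i,X_i,Y_i)_{k-L<i\le k}$.

By (A2), $\sup_\theta\pi_\theta V<\infty$. The $\beta$-mixing coefficient between $\mathcal G_0$ and $\sigma(X_g,U_{g+1},U_{g+2},\dots)$ is therefore at most $C\rho^g$, uniformly in $\theta$. We use three standard facts [Rio, 2017].

- *Davydov's inequality.* Variables measurable with respect to two $\sigma$-fields with coefficient $\beta$ satisfy $|\mathrm{Cov}(A,B)|\le8\beta^{1-2/p}\|A\|_p\|B\|_p$.
- *Berbee's lemma.* On an extended space, a random element of a Polish space has a copy that is independent of a given $\sigma$-field and differs from it with probability equal to their coefficient $\beta$.
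- *Ibragimov's theorem.* A bounded stationary sequence with summable mixing coefficients satisfies the central limit theorem, with its long-run variance.

With $\varrho=\rho^{1-2/p}$, local variables of width at most $L$ thus satisfy

$$|\mathrm{Cov}_\theta(A_0,B_k)|\le C\varrho^{(|k|-L)^+}\|A\|_p\|B\|_p .\tag{6}$$

Summing gives $|\langle A,B\rangle_\theta|\le CL\|A\|_p\|B\|_p$ and

$$\Big|\mathrm{Cov}_\theta\Big(\sum_{k=1}^tA_k,\sum_{k=1}^tB_k\Big)-t\langle A,B\rangle_\theta\Big|\le CL^2\|A\|_p\|B\|_p .\tag{7}$$

**Lemma 1.** *Let $\delta=|\theta-\theta'|>0$ and $H=L+\log(2+1/\delta)$.*

*(a) The stationary laws of $(X_k,Y_k)_{k=1}^L$ under $\theta$ and $\theta'$ are within $CH\delta$ in total variation.*

*(b) If $\theta'=\theta^*$ and $A$ is a bounded function of $Y_{1:L}$, then*

$$|\mathbb E_\theta A-\mathbb EA-\langle A,s\rangle(\theta-\theta^*)|\le C\|A\|_\infty H^2\delta^2 .$$

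*Proof.* Choose $M=O(\log(2+1/\delta))$ with $\varrho^M\le\delta^2$. Start the chain from $\pi_{\theta'}$ at time $-M$ and run it up to time $L$ with parameter $t\in\Theta$. Let $\lambda_t$ be the density of the path. By (A2), the mean of $V(X_k)$ stays bounded. So (A3) gives $\|\nabla\lambda_t\|_1\le CH$ and $\|\nabla^2\lambda_t\|_1\le CH^2$.

At $t=\theta'$ the path is stationary. At $t=\theta$ its last $L$ steps are within $C\rho^M$ of the stationary law. Taylor's formula with integral remainder and Fubini's theorem give (a). They also give (b) with $\sum_{-M<k\le L}\mathbb E[As_k^{\mathsf T}]$ in place of $\langle A,s\rangle$.

The same Taylor argument, applied to one transition, gives $\int\nabla q_{\theta^*}(\cdot|x)=0$. Thus $s_k$ is a martingale difference, and the terms of $\langle A,s\rangle$ with $k>L$ vanish. By Davydov's inequality, those with $k\le-M$ sum to $O(\|A\|_\infty\varrho^M)$. ∎

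### A.2 Proof of Proposition 1

The form $\langle\cdot,\cdot\rangle$ is positive semidefinite on scalar local variables in $L^p$. Factor out its null space and complete, to obtain a Hilbert space. Let $\mathcal H_Y$ be the closure of the tables. It contains every $L^p$ function of a finite block of observations, by martingale convergence and the bound following (6).

Let $s^\circ$ be the componentwise projection of $s$ on $\mathcal H_Y$, and *define* $\mathcal I=\langle s^\circ\rangle$. Then $\langle A,s\rangle=\langle A,s^\circ\rangle$ for $A\in\mathcal H_Y$. We show that $I_n/n\to\mathcal I$, where $I_n=\mathbb E[S_nS_n^{\mathsf T}]$. By taking linear combinations we may assume $d=1$.

For a table $\tau$ of level $\ell$, the sum $\Phi_n=\sum_{k=\ell}^n(\tau_k-\mathbb E\tau)$ is a function of $Y_{1:n}$. Hence

$$\mathbb E[S_n\Phi_n]=\mathbb E\Big[\Phi_n\sum_{k=1}^ns_k\Big]=n\langle\tau,s\rangle+O(1).$$

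Together with (7), this gives

$$n^{-1}\mathbb E(S_n-\Phi_n)^2=I_n/n-\mathcal I+\langle\tau-s^\circ\rangle+o(1).\tag{8}$$

The left side is nonnegative and $\langle\tau-s^\circ\rangle$ can be made arbitrarily small. So $\liminf I_n/n\ge\mathcal I$.

For the reverse inequality, regard $S_L$ as a local variable $A\in\mathcal H_Y$ of width $L$. It satisfies $\|A\|_2^2=I_L\le CL$ and $\|A\|_p\le CL$. Put $g=\lceil\sqrt L\rceil$ and $P=L+g$. We have

$$\langle A,s\rangle=I_L+\sum_{k\le0}\mathbb E[S_Ls_k].$$

The terms with $-g<k\le0$ contribute $O(\sqrt{Lg})$, by Cauchy–Schwarz and the orthogonality of the $s_k$. The others contribute $O(L\varrho^g)$. Therefore $\langle A,s\rangle=I_L+o(L)$.

Next, split $\sum_kA_k$ into its $P$ residue classes modulo $P$. Minkowski's inequality and (6) give

$$\langle A\rangle\le P\sum_{i\in\mathbb Z}\mathrm{Cov}(A_0,A_{iP})\le P\,(I_L+CL^2\varrho^g).$$

Since $\langle A/P-s^\circ\rangle\ge0$,

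$$\mathcal I\ge2\langle A,s\rangle/P-\langle A\rangle/P^2\ge I_L/L+o(1).$$

Thus $I_n/n\to\mathcal I$. For general $d$ and any $\mathbb R^d$-valued table $\tau$, (8) becomes

$$n^{-1}\,\mathbb E\Big|S_n-\sum_{k=1}^n(\tau_k-\mathbb E\tau)\Big|^2\to\operatorname{tr}\langle\tau-s^\circ\rangle .\tag{9}$$

This proves the approximation claim. The normal limit follows from Ibragimov's theorem on letting $\tau\to s^\circ$. ∎

### A.3 Proof of Proposition 2

We may take $\tau$ scalar and of level $\ell$. Put $\bar\tau=\tau-\mathbb E\tau$.

*Cancellation at $\theta^*$.* The variable $\mathbb E[\bar\tau_t|\mathcal G_0]$ is bounded. For $t\ge\ell$ it is also at most $CV(X_0)\rho^{t-\ell}$ in absolute value. Hence

$$G_0=\sum_{t\ge0}\mathbb E[\bar\tau_t|\mathcal G_0]$$

converges in $L^p$, and it is a function of $(X_0,Y_{-\ell+1:0})$. Let $\Delta_0=G_0-\mathbb E[G_0|\mathcal G_{-1}]$. Then $\bar\tau_{-1}=\Delta_0+G_{-1}-G_0$, so $\langle\tau-\Delta\rangle=0$.

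By (2), $\Delta_0$ is a function of $(X_{-1},Y_{-\ell:-1},U_0)$. Let $-\chi_0$ be its conditional expectation given the level-$\ell'$ cell of $(X_{-1},Y_{-\ell':-1})$ and the level-$\ell'$ cube of $U_0$. Since $U_0$ is independent of $\mathcal G_{-1}$ and $\mathbb E[\Delta_0|\mathcal G_{-1}]=0$, the values of $\chi_0$ average to zero over the cubes within each cell. (On null cells set $\chi_0=0$.) So $\chi$ is a control variate and $\Delta+\chi$ is a martingale difference. By martingale convergence,

$$\langle\tau+\chi\rangle=\mathbb E(\Delta_0+\chi_0)^2\to0\qquad\text{as }\ell'\to\infty .$$

*Continuity in $\theta$.* It remains to show that $\langle\tau+\chi\rangle_\theta$ is continuous at $\theta^*$ for fixed $\tau$ and $\chi$. By (6), it suffices to prove continuity of the probability of each event

$$\bigcap_{i=1}^t\{U_i\in b_i,\ (X_i,Y_i)\in a_i\},$$

where the $b_i$ are cubes and the $a_i$ are cells.

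Let $\theta\to\theta^*$ along a sequence. We claim that if $h_\theta\to h$ pointwise and boundedly, then for each $x$ and each cube $b$

$$\mathbb E\big[\mathbf 1_b(U)h_\theta(F_\theta(x,U))\big]\to\mathbb E\big[\mathbf 1_b(U)h(F_{\theta^*}(x,U))\big].$$

By (A3), the law of $F_\theta(x,U)$ converges in total variation. This allows us to replace $h_\theta$ by $h$. It then allows us to replace $h$ by a bounded continuous function that is close to it in $L^1$ of the limiting law. For continuous functions the claim follows from (A1).

Apply the claim for $i=t,t-1,\dots,1$. Finally integrate over $X_0$, using that $\pi_\theta\to\pi_{\theta^*}$ in total variation by Lemma 1(a). ∎

### A.4 Proof of Theorem 1

Write $m(\theta)=\mathbb E_\theta\xi$, $D=\langle\xi,s\rangle$ and $\Gamma_\theta=\langle(\xi,\zeta)\rangle_\theta$ at the level in use. Standard norms on vectors and matrices of size at most $K$ differ by factors $T^{o(1)}$. On $\Theta$ we use the sup norm.

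*Step 1: independent stationary inputs.* For large $j$, the observations entering $\hat m_j$ are separated from those used in earlier epochs by at least $j$ steps. By Berbee's lemma, we can replace these segments by independent copies, with failure probability $C\rho^j$ in epoch $j$.

By (A2), the counted part of each run can be coupled to a stationary run at the same parameter, again with failure probability $C\rho^j$. Job $j$ makes $O(T)$ runs, and $\sum_jT_j\rho^j<\infty$. Its output depends only on $\hat m_{j-1}$, $\hat m_j$ and its own random numbers.

So, almost surely, the replacements change only finitely many jobs. We assume from now on that they have been made. Let $\mathcal F_j$ be generated by the data segments and jobs before $j$, together with the P-step and W-step of job $j$. The segment of epoch $j$ is independent of $\mathcal F_j$.

*Step 2: separation.* There are $\gamma>0$ and $\ell_*$ such that, at every level $\ell\ge\ell_*$,

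$$|m(\theta)-m(\theta^*)|_1\ge\gamma|\theta-\theta^*|\qquad\text{for all }\theta\in\Theta .\tag{10}$$

Indeed, the left side is nondecreasing in $\ell$. A table $\tau$ close to $s^\circ$ has $\langle\tau,s\rangle$ close to $\mathcal I$, hence invertible. So Lemma 1(b) gives (10) on an open neighbourhood of $\theta^*$. By (A4), each $\theta$ outside this neighbourhood has $m(\theta)\ne m(\theta^*)$ at some level. Continuity (Lemma 1(a)) and compactness finish the argument.

*Step 3: the pilot and the estimated matrices.* Let $\Omega_j\in\mathcal F_j$ be the event on which both of the following hold.

- $\hat m_{j-1}$, and the average of $\xi$ in each run of length $T^{0.9}$ in the P-step and W-step, are within $T^{-0.42}$ in $|\cdot|_1$ of their means given the parameter used.
- Each entry of $\hat\Gamma$ is within $T^{-0.05}$ of its mean given $\tilde\theta$.

By (6) and Chebyshev's inequality, the first condition fails with probability at most $T^{-0.06+o(1)}$. Each entry of $\hat\Gamma$ averages $T^{0.6}$ independent terms bounded by $2b$, so the second fails with probability at most $T^{-0.1+o(1)}$. Hence, almost surely, $\Omega_j$ occurs for all large $j$. In the rest of the proof $j$ is large, and error terms are deterministic bounds valid on $\Omega_j$.

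Suppose that $|\vartheta-\theta^*|\le r$ at some stage of the P-step, as is true at the start. Some grid point is then within $r/j$ of $\theta^*$. By (10) and Lemma 1(a), the selected point $\vartheta'$ satisfies

$$\gamma|\vartheta'-\theta^*|\le C\sqrt j\,\frac rj+4T^{-0.42}\le\frac{\gamma r}2,$$

where we used $r>T^{-0.4}$. By induction,

$$|\tilde\theta-\theta^*|\le T^{-0.4}.\tag{11}$$

Lemma 1(b), applied at $\tilde\theta$ and $\tilde\theta+T^{-0.2}e_i$, and (7), applied to the runs of length $b$, now give

$$|\hat D-D|\le T^{-0.2+o(1)},\qquad|\hat\Gamma-\Gamma_{\tilde\theta}|\le T^{-0.05+o(1)}.\tag{12}$$

Also $|\langle\xi\rangle_{\tilde\theta}-\langle\xi\rangle|\le T^{-0.4+o(1)}$, by Lemma 1(a) for lags up to $j$ and by (6) for the others. Consequently, uniformly over $w'=(\psi',c')$ with $|w'|=O(K)$,

$$w'\hat\Lambda w'^{\mathsf T}=\langle\psi'\xi\rangle+\langle\psi'\xi+c'\zeta\rangle_{\tilde\theta}+K^{-2}w'w'^{\mathsf T}+o(1).\tag{13}$$

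*Step 4: the weights are asymptotically optimal.* Fix a small $\eta>0$. Choose a table $\tau$ with

$$\operatorname{tr}\langle\tau-\mathcal I^{-1}s^\circ\rangle\le\eta^2,\tag{14}$$

and choose $\chi$ for it by Proposition 2. For large $j$ we can write $\tau=\psi^0\xi$ and $\chi=c^0\zeta$ at level $\ell_j$, with entries bounded independently of $j$. Thus $w^0=(\psi^0,c^0)$ has $|w^0|^2=O(K)$. By (12) and (14),

$$\psi^0\hat D=\langle\tau,s\rangle+o(1)=\mathrm{Id}+O(\eta)+o(1).$$

So $\hat D$ has rank $d$, and $(\psi^0\hat D)^{-1}w^0$ satisfies the constraint in the W-step. By (11), (13) and Proposition 2,

$$\operatorname{tr}\Sigma_j\le\operatorname{tr}\mathcal I^{-1}+O(\eta)+o(1).$$

Since $\eta$ is arbitrary, $\operatorname{tr}\Sigma_j\le\operatorname{tr}\mathcal I^{-1}+o(1)$.

The ridge term in $\hat\Lambda$ now gives $|w|=O(K)$. So (13) applies to $w$, and $\langle\psi\xi,s^\circ\rangle=\psi D=\mathrm{Id}+o(1)$. Expanding $\langle\psi\xi-\mathcal I^{-1}s^\circ\rangle$, we obtain

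$$\Sigma_j-\mathcal I^{-1}=\langle\psi\xi-\mathcal I^{-1}s^\circ\rangle+\langle\psi\xi+c\zeta\rangle_{\tilde\theta}+K^{-2}ww^{\mathsf T}+o(1).$$

The three terms on the right are positive semidefinite, and the trace of the left side is at most $o(1)$. All three therefore tend to zero:

$$\Sigma_j\to\mathcal I^{-1},\qquad\langle\psi\xi-\mathcal I^{-1}s^\circ\rangle\to0,\qquad v:=\operatorname{tr}\langle\psi\xi+c\zeta\rangle_{\tilde\theta}\to0.\tag{15}$$

This proves (iii). By (12), $|\operatorname{tr}(w\hat\Gamma w^{\mathsf T})-v|\le K^{-1}$, so $v\le\hat v\to0$. Hence $T'=o(T)$, and the total number of calls is $o(n)$. This completes (i).

*Step 5: expansion of the estimator.* Keep $\tau$ as in (14). By (5),

$$\theta_j-\theta^*=\psi\big(\hat m_j-m(\theta^*)\big)-\big[\psi(\bar\xi-m(\tilde\theta))+c\bar\zeta\big]+\beta_j,$$

where $\beta_j=\tilde\theta-\theta^*-\psi(m(\tilde\theta)-m(\theta^*))$. Since $\psi\hat D=\mathrm{Id}$, Lemma 1(b), (11) and (12) give

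$$|\beta_j|\le|\psi|\big(|\hat D-D|\,T^{-0.4}+T^{-0.8+o(1)}\big)\le T^{-0.6+o(1)}.$$

Let $\mathcal T_j$ be the set of counted times of epoch $j$. On $\Omega_j$ define $R_j$ by

$$T_j(\theta_j-\theta^*)=\sum_{k\in\mathcal T_j}(\tau_k-\mathbb E\tau)+R_j+T_j\beta_j,\tag{16}$$

and set $R_j=0$ off $\Omega_j$.

Given $\mathcal F_j$, the variable $R_j$ is the difference of two independent centred terms. One is a sum of $\psi\xi-\tau$ over the data. The other is $T/T'$ times a sum of $\psi\xi+c\zeta$ over the final run. By (7),

$$\mathbb E\big[|R_j|^2\,\big|\,\mathcal F_j\big]\le T\operatorname{tr}\langle\psi\xi-\tau\rangle+\frac{T^2}{T'}\,v+\Big(1+\frac{T^2}{T'^2}\Big)T^{o(1)}\le T\big(\eta^2+o(1)\big).$$

The last step uses (14), (15), $T'\ge T\hat v^{1/2}$ and $\hat v\ge\max(v,K^{-1})$. Since $R_j$ is $\mathcal F_{j+1}$-measurable, the $R_j$ are martingale differences.

After division by $T_j$, the first two terms on the right of (16) have second moments $O(1/T_j)$, which are summable. So $\theta_j\to\theta^*$ almost surely, and hence $\hat\theta_n\to\theta^*$ almost surely.

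Finally, let $n$ lie in epoch $J+2$ and put $N=\sum_{j_0<j\le J}T_j$. Then $N/n\to1$. Sum (16) over $j\le J$.

- The finitely many jobs affected by Step 1 or by a failure of $\Omega_j$ contribute $O(1)$ almost surely.
- The bias terms contribute $n^{0.4+o(1)}$.
- The $R_j$ contribute a term with second moment at most $n(\eta^2+o(1))$.
- The times up to $n$ that lie in none of these $\mathcal T_j$ consist of $O(\log^4n)$ points and one interval of length $o(n)$. Adding them to the sum of $\tau_k-\mathbb E\tau$ changes it by $o_{\mathbb P}(\sqrt n)$.

By (9) applied to $\mathcal I\tau$, and (14), the full sum $\sum_{k\le n}(\tau_k-\mathbb E\tau)$ is within $(C\eta+o(1))\sqrt n$ of $\mathcal I^{-1}S_n$ in $L^2$. Therefore, for every $\varepsilon>0$,

$$\limsup_n\ \mathbb P\big(|N(\hat\theta_n-\theta^*)-\mathcal I^{-1}S_n|>\varepsilon\sqrt n\big)\le C\eta^2/\varepsilon^2 .$$

Letting $\eta\to0$ and using Proposition 1 proves (3). ∎

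### A.5 Proof of Theorem 2

We may assume that $a_n\to\infty$. Choose $n_i\uparrow\infty$ and powers of two $M_i\in[2a_{n_i},4a_{n_i}]$ such that $\varepsilon_i:=(M_i/n_i)^{1/3}\le2^{-i}$.

Split the binary digits of $u\in[0,1)$ into consecutive groups of lengths $\log_2M_i$. Let $h_i(u)\in\{-1,1\}$ depend only on the $i$th group, and put $h=\sum_i\varepsilon_ih_i$. With $\Phi$ the normal distribution function, consider the model

$$X_k=h(U_k^1),\qquad Y_k=\theta+X_k+\Phi^{-1}(U_k^2).$$

This is an i.i.d. location family with Gaussian noise. It satisfies (A1)–(A4) for every choice of the $h_i$ and every interior $\theta^*$.

Draw all the values of all the $h_i$ as independent fair signs, and draw $\theta^*$ uniformly on $[-1/2,1/2]$. Fix $i$, drop it from $n_i,M_i,\varepsilon_i$, and reveal all $h_{i'}$ with $i'\ne i$. Let $t$ be the average of the $M$ values of $h_i$, so that $\mathbb E|t|\le M^{-1/2}$.

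With $\varphi$ the normal density, each observation is the sum of $\theta^*$, an independent variable of known law, and a variable with density

$$f_t(y)=\tfrac{1+t}2\varphi(y-\varepsilon)+\tfrac{1-t}2\varphi(y+\varepsilon).$$

The difference $f_t(y)-f_0(y-\varepsilon t)$ vanishes at $t=0$. Its derivative in $t$ is

$$\tfrac12\big[\varphi(y-\varepsilon)-\varphi(y+\varepsilon)\big]+\varepsilon f_0'(y-\varepsilon t)=O\Big(\varepsilon^2\sup_{|z-y|\le2}|\varphi''(z)|\Big).$$

Since $f_t(y)\ge\inf_{|z-y|\le1}\varphi(z)$, the Hellinger distance between $f_t$ and $f_0(\cdot-\varepsilon t)$ is at most $C\varepsilon^2|t|$.

We make two changes to the joint law.

1. Generate the $n$ observations with $(\theta^*,t)$ replaced by $(\theta',0)$, where $\theta'=\theta^*+\varepsilon t$. This costs at most $C\sqrt n\,\varepsilon^2M^{-1/2}=C(M/n)^{1/6}$ in total variation.
2. Make $\theta'$ uniform on $[-1/2,1/2]$ and independent of the signs, keeping $\theta^*=\theta'-\varepsilon t$. This costs at most $\varepsilon$.

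Now the data and $\theta'$ are independent of $h_i$. Each call reveals at most one of its values. So, given $\theta'$ and everything the estimator has seen, at least $M/2$ signs remain independent and fair. Their sum has atoms of mass at most $C/\sqrt M$. Hence

$$\mathbb P\big(|\check\theta_n-\theta^*|\le Rn^{-1/2}\big)\le\frac C{\sqrt M}\Big(1+\frac{RM}{\varepsilon\sqrt n}\Big)=CM^{-1/2}+CR\,(M/n)^{1/6}.$$

This bound and the two costs all tend to zero as $i\to\infty$. By Fatou's lemma, for almost every $(h,\theta^*)$ the lower limit in Theorem 2 is zero for all integers $R$. ∎

## REFERENCES

C. Andrieu, A. Doucet, and V.B. Tadić. On-line parameter estimation in general state-space models using a pseudo-likelihood approach. In *16th IFAC Symposium on System Identification*, 2012.

N.S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik Moskovskogo Universiteta*, 4, 1959.

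D. Belomestny, E. Moulines, and S. Samsonov. Variance reduction for additive functionals of Markov chains via martingale representations. *Statistics and Computing*, 32, 2022.

M. Carrasco, M. Chernov, J.-P. Florens, and E. Ghysels. Efficient estimation of general dynamic models with a continuum of moment conditions. *Journal of Econometrics*, 140, 2007.

M. Chagneux, M. Müller, P. Gloaguen, S. Le Corff, and J. Olsson. Efficient online variational estimation via Monte Carlo sampling. arXiv:2602.06579, 2026.

Y. Chen, M. Gerber, C. Andrieu, and R. Douc. Self-organizing state-space models with artificial dynamics. arXiv:2409.08928, 2024.

R. Douc, E. Moulines, and T. Rydén. Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Annals of Statistics*, 32, 2004.

D. Duffie and K.J. Singleton. Simulated moments estimation of Markov models of asset prices. *Econometrica*, 61, 1993.

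J.-J. Forneron. A scrambled method of moments. arXiv:1911.09128, 2019.

A.R. Gallant and G. Tauchen. Which moments to match? *Econometric Theory*, 12, 1996.

M.I. Gordin. The central limit theorem for stationary processes. *Doklady Akademii Nauk SSSR*, 188, 1969.

M. Hairer and J.C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser, 2011.

L.P. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica*, 50, 1982.

S.G. Henderson and P.W. Glynn. Approximating martingales for variance reduction in Markov process simulation. *Mathematics of Operations Research*, 27, 2002.

S. Le Corff and G. Fort. Convergence of a particle-based approximation of the block online expectation maximization algorithm. *ACM Transactions on Modeling and Computer Simulation*, 23, 2013.

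F. LeGland and L. Mével. Recursive estimation in hidden Markov models. In *36th IEEE Conference on Decision and Control*, 1997.

L. Ljung and T. Söderström. *Theory and Practice of Recursive Identification*. MIT Press, 1983.

G. Poyiadjis, A. Doucet, and S.S. Singh. Particle approximations of the score and observed information matrix in state space models with application to parameter estimation. *Biometrika*, 98, 2011.

E. Rio. *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, 2017.

T. Rydén. On recursive estimation for hidden Markov models. *Stochastic Processes and their Applications*, 66, 1997.

V.B. Tadić and A. Doucet. Asymptotic properties of recursive particle maximum likelihood estimation. *IEEE Transactions on Information Theory*, 67, 2021.
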